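# SHRINKING FRAMES IN UNCONSTRAINED AND CONSTRAINED LIPSCHITZ OPTIMIZATION: FROM CLARKE TO FRÉCHET STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price and Coope showed that Clarke's derivative is nonnegative along the limiting directions of a frame-based method, at cluster points of its quasi-minimal iterates. This paper gives a deterministic rule for selecting frames under which considerably more is true. Each frame has at most $n+2$ points, and the frame size tends to zero. If the iterates and their function values are bounded, then every cluster point of the whole sequence is Fréchet stationary, provided the objective is Lipschitz near that point or differentiable at it. The feasible region may be any closed set onto which one can project. With finer parameters, Hölder functions admit no descent of any finite order at a cluster point, and for continuous subanalytic functions all cluster points are local minimizers. In two or more dimensions, no deterministic descent method with a nonincreasing and vanishing bound on its trial steps has the guarantee for Lipschitz functions. No descent method with vanishing trial steps has it for all continuous functions.

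**Key words.** derivative-free optimization, frame-based methods, Fréchet stationarity, nonsmooth convergence analysis

**AMS subject classifications.** 49J52, 65K05, 90C56

## 1. Introduction

This paper asks what a direct search method can guarantee about its cluster points when its trial steps shrink to zero. For Lipschitz functions the usual answer is stated in terms of Clarke's derivative [9],
$$f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$
This can be nonnegative in all directions at a point from which $f$ falls at a linear rate, such as the origin for $f(x)=-|x|$. We show that a suitable choice of frames excludes all such points.

Torczon [21] established the convergence of pattern search for smooth functions, and Audet and Dennis [5] brought Clarke's calculus into the analysis. Price and Coope [19] treated grid- and frame-based methods together in their Template D. Their main result [19, Theorem 4.3] concerns a cluster point $x^*$ of the quasi-minimal iterates near which $f$ is Lipschitz. It gives $f^\circ(x^*;v)\ge0$ for each direction $v$ which is a limit of unsuccessful search directions along a subsequence tending to $x^*$. Stationarity follows if $f$ is strictly differentiable at $x^*$, both without constraints [19, Corollary 4.5] and with linear constraints and aligned frames [19, Theorem 5.7]. Audet [2] showed that, for pattern search, strict differentiability cannot be weakened to differentiability.

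Later work enlarged the set of limiting directions. Mesh adaptive direct search [6], line search methods [12], and the recent methods in [7, 18] reach Clarke stationary points when the directions used along a suitable subsequence are dense; see the survey [11]. There are also second order results for smoother functions [1], and results for discontinuous functions in terms of Rockafellar's extension of $f^\circ$ [22] (see [3] for a correction). To our knowledge, Clarke stationarity remains the strongest conclusion in the literature for general Lipschitz functions when the trial steps vanish.

Stronger conclusions have been obtained by using trial steps which do not vanish. Price and Coope [19, Theorem 4.6] obtain local minimizers by sampling a ball of fixed radius densely. The covering step of Audet, Bouchet, and Bourdin [4] does this with one extra point per iteration, and allows certain discontinuities. Greenstein and Hallak [14] draw a random step from a fixed distribution at each iteration. They obtain directional stationarity almost surely, for directionally differentiable, locally Lipschitz functions on convex sets. Each of these methods keeps sampling a whole neighborhood of fixed size for ever, and each proof depends on that.

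The problem considered here is
$$\min_{x\in\Omega}f(x),\tag{1.1}$$
where $\Omega\subseteq\mathbb R^n$ is closed and nonempty, and $f:\Omega\to\mathbb R\cup\{+\infty\}$. A point $x\in\Omega$ with $f(x)$ finite is *Fréchet stationary* if
$$f(y)\ge f(x)-o(\|y-x\|)\qquad\text{as }y\to x,\ y\in\Omega.\tag{1.2}$$
For locally Lipschitz functions this implies Clarke, Mordukhovich, and directional stationarity. Continuity, Lipschitz, and Hölder conditions are always understood relative to $\Omega$. We call $f$ *differentiable at $x$* if $f(y)=f(x)+g^T(y-x)+o(\|y-x\|)$ on $\Omega$ for some vector $g$.

The main result is Theorem 4.4. It concerns a deterministic method whose frames shrink to zero, and assumes that the iterates and their function values are bounded. It gives (1.2) at every cluster point near which $f$ is Lipschitz, or at which $f$ is differentiable. There is no hypothesis on the directions used along a subsequence, and no constraint qualification. The theorem also treats Hölder functions and any other prescribed modulus of continuity, with parameters chosen accordingly.

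The idea is as follows. Clarke's derivative appears in [19] because a frame's center may be much farther from $x^*$ than the frame is wide. To prevent this, we record the centers of completed frames, and always use the coarsest type of frame which has not yet been completed near the current iterate. A packing argument shows that each type is used finitely often, so the frames shrink. It also shows that a frame of every type is completed almost exactly about each cluster point.

Several ingredients have precedents. Packing arguments for trial points are used in [4, 7]. Returning to coarse scales is the purpose of the restarts in implicit filtering, which seek a "minimum at all scales" from a finite list [13]. DIRECT [15] keeps information at many scales, although its samples become dense in the whole domain. Trial points are projected onto the feasible region in [16]. The negative results in section 6 use resisting oracles [17] and the familiar device of hiding low values between sample points [20].

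Sections 2 and 3 describe the frames and the template, and section 4 contains the convergence theory. Section 5 treats linear constraints and the barrier approach. Section 6 bounds the cost of the rule for sharp convex problems and shows in what senses the results cannot be improved. Section 7 concludes.

The improvement comes from the new rule, and does not hold for every algorithm conforming to Template D. The rule needs memory for the recorded centers, and the number of frames per scale used in Theorem 4.4 is exponential in $n$. The result for differentiable functions (Corollary 4.6) needs only one fixed positive basis.

## 2. Positive bases and frames

A *positive basis* is a set of vectors which is minimal among those whose nonnegative combinations fill $\mathbb R^n$. Throughout, $\mathcal V_+$ is a fixed positive basis of $n+1$ unit vectors, and norms are Euclidean.

Let $\pi(y)$ be a point of $\Omega$ nearest to $y$. For $w\in\Omega$ we have $\|\pi(y)-y\|\le\|w-y\|$, and so
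$$\|\pi(y)-w\|\le2\|y-w\|\qquad\forall w\in\Omega.\tag{2.1}$$

The types of frame are called *levels* and are indexed by $s=1,2,\dots$. Level $s$ consists of a frame size $h_s>0$, a finite nonempty subset $\mathcal V_s$ of the closed unit ball, a spacing $\delta_s>0$, and a descent threshold $\epsilon_s\ge0$. These are fixed in advance, and we always require $h_s\to0$. The frame of level $s$ with center $z$ is
$$\Phi_s(z)=\{\pi(z+h_sv):v\in\mathcal V_s\}.$$
By (2.1), its points lie within $2h_s$ of $z$ when $z\in\Omega$.

For most results the levels are arranged as follows.

**Assumption 2.1.** The levels are divided into consecutive finite groups, called *stages* $i=1,2,\dots$. There are numbers $\eta_i\in(0,2^{-i}]$ and $\tau_i\ge0$ such that

(a) $h_s=2^{-i}$, $\delta_s=\eta_i$, and $\epsilon_s=\tau_i$ for each level $s$ in stage $i$; and

(b) each $w$ with $\|w\|\le2^{-i}$ satisfies $\|w-2^{-i}v\|\le\eta_i$ for some level $s$ in stage $i$ and some $v\in\mathcal V_s$.

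This can be arranged for any $\eta_i$ and $\tau_i$. Put $\theta_i=2^i\eta_i$, and take a maximal subset of the closed unit ball whose points are more than $\theta_i$ apart. Comparing volumes shows that it has at most $(1+2/\theta_i)^n\le(3/\theta_i)^n$ members. Give each member $p$ its own level in stage $i$, with $\mathcal V_s=\mathcal V_+\cup\{p\}$. Maximality yields (b). We call these the *standard levels*. Their frames have at most $n+2$ points.

Two choices of parameters are of particular interest. The first is any choice with
$$\eta_i+\tau_i=o(2^{-i}).\tag{2.2}$$
The second, a special case of the first, is
$$\eta_i=2^{-i^2},\qquad\tau_i=1/i!.\tag{2.3}$$
Neither uses any information about $f$.

## 3. The algorithm template

For each level $s$ the template keeps the set $A_s$ of centers about which a frame of that level has been completed. The distance to the empty set is $+\infty$.

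**Algorithm Template F.**

1. Set $k=1$ and $A_s=\emptyset$ for all $s$. Choose $x^{(0)}\in\Omega$ with $f(x^{(0)})$ finite.
2. By any finite process, choose $z^{(k)}\in\Omega$ with $f(z^{(k)})\le f(x^{(k-1)})$.
3. Let $s=s(k)$ be the least level for which $\operatorname{dist}(z^{(k)},A_s)>\delta_s$.
4. Evaluate $f$ at the points of $\Phi_s(z^{(k)})$, in any order, until one of the following occurs.

   (a) $\epsilon_s>0$, and a frame point $y$ with $f(y)<f(z^{(k)})-\epsilon_s$ is found. Set $x^{(k)}=y$.

   (b) The frame is completed without (a) occurring. Add $z^{(k)}$ to $A_s$. If $\epsilon_s=0$ and some frame point is strictly lower than $z^{(k)}$, let $x^{(k)}$ be a lowest frame point. Otherwise set $x^{(k)}=z^{(k)}$.
5. Increase $k$ by one and return to step 2.

Step 3 is well defined because only finitely many $A_s$ are nonempty. Step 2 may run an iteration of any other descent algorithm. It is called *idle* if it always returns $z^{(k)}=x^{(k-1)}$ without evaluating $f$. Whenever case (b) occurs,
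$$f(y)\ge f(x^{(k)})-\epsilon_s\qquad\forall y\in\Phi_s(z^{(k)}).\tag{3.1}$$

Suppose that $\Omega=\mathbb R^n$ and that standard levels satisfying (2.2) are used, with all $\tau_i>0$. Then Template F is an instance of Template D of [19]. Case (b) produces a quasi-minimal frame. Between two such frames, $s(k)$ cannot exceed the first level with $A_s$ empty, which gives the positive lower bounds on $h$ and $\epsilon$ required there. When $\epsilon_s=0$, Template F uses simple descent without any grid.

**Assumption 3.1.** The sequence $\{z^{(k)}\}$ is bounded, and $\{f(z^{(k)})\}$ is bounded below.

This holds, for example, if $f$ is continuous with bounded level sets. Since $f(z^{(k+1)})\le f(x^{(k)})\le f(z^{(k)})$, both sequences of function values then decrease to a common finite limit, denoted by $f^*$.

## 4. The main convergence results

We begin by showing that step 3 drives the frame size to zero.

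**Theorem 4.1.** *Under Assumption 3.1 each level is used in only finitely many iterations. Hence $s(k)\to\infty$ and $h_{s(k)}\to0$, and $\{x^{(k)}\}$ and $\{z^{(k)}\}$ have the same cluster points.*

*Proof.* Fix $s$. Each occurrence of case (a) at level $s$ reduces $f$ by more than $\epsilon_s>0$, so there are finitely many. Each occurrence of case (b) adds to $A_s$ a point more than $\delta_s$ from all earlier members. These points lie in a bounded set, so there are finitely many of them too. The last claim follows from $\|x^{(k)}-z^{(k)}\|\le2h_{s(k)}$. $\square$

From now on "cluster point" refers to either of these sequences. The next lemma places a completed frame of every level next to each cluster point.

**Lemma 4.2.** *Let Assumption 3.1 hold. Suppose that either*

(i) *$x$ is a cluster point, $F=f^*$, and $s$ is any level; or*

(ii) *$x=z^{(k)}$, $F=f(z^{(k)})$, and $s<s(k)$.*

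*Then there is a point $a$ with $\|a-x\|\le\delta_s$ such that $f(y)\ge F-\epsilon_s$ for all $y\in\Phi_s(a)$.*

*Proof.* In case (ii), step 3 provides $a\in A_s$ with $\|a-x\|\le\delta_s$. It was recorded at an iteration $k'<k$. Now use (3.1) and $f(x^{(k')})\ge f(z^{(k)})$.

In case (i), let $A_s^\infty$ be the set of all points ever placed in $A_s$. By Theorem 4.1 it is finite, and $s(k)>s$ for all large $k$. Thus $\operatorname{dist}(z^{(k)},A_s^\infty)\le\delta_s$ for all large $k$. Passing to the limit along a subsequence gives $a\in A_s^\infty$ with $\|a-x\|\le\delta_s$. Now use (3.1) and the fact that $f(x^{(k')})\ge f^*$ for all $k'$. $\square$

**Lemma 4.3.** *Let Assumptions 2.1 and 3.1 hold. Suppose that either $x$ is a cluster point, $F=f^*$, and $i$ is any stage; or $x=z^{(k)}$, $F=f(z^{(k)})$, and stage $i$ precedes the stage containing $s(k)$. Then for each $y\in\Omega$ with $\|y-x\|\le2^{-i}$ there is $y'\in\Omega$ with*
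$$\|y'-y\|\le4\eta_i\qquad\text{and}\qquad f(y')\ge F-\tau_i.\tag{4.1}$$

*Proof.* Choose $s$ in stage $i$ and $v\in\mathcal V_s$ with $\|y-x-2^{-i}v\|\le\eta_i$. Let $a$ be given by Lemma 4.2 for this level, and put $y'=\pi(a+2^{-i}v)$. Since $\|a+2^{-i}v-y\|\le2\eta_i$, the first inequality follows from (2.1). The second holds because $y'\in\Phi_s(a)$. $\square$

No regularity of $f$ has been used so far. It is needed only to pass from $y'$ to $y$.

**Theorem 4.4.** *Let Assumptions 2.1 and 3.1 hold, and let $x^*$ be any cluster point.*

(i) *If (2.2) holds, and $f$ is Lipschitz near $x^*$ or differentiable at $x^*$, then $x^*$ is Fréchet stationary.*

(ii) *If (2.3) holds, and $f$ is Hölder continuous near $x^*$ with any positive exponent, then for every $p\ge1$*
$$f(y)\ge f(x^*)-o(\|y-x^*\|^p)\qquad\text{as }y\to x^*,\ y\in\Omega.$$

(iii) *Let $\omega,\sigma:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$ and $\sigma(t)>0$ for $t>0$. Let the parameters be chosen so that $\tau_i+i\,\omega(4\eta_i)\le\sigma(2^{-i-1})$ for all $i$. If $|f(y)-f(y')|\le M\omega(\|y-y'\|)$ near $x^*$ for some constant $M$, then*
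$$f(y)\ge f(x^*)-\sigma(\|y-x^*\|)\qquad\text{for all }y\in\Omega\text{ near }x^*.$$

*Proof.* In each case $f$ is continuous at $x^*$, so $f(x^*)=f^*$. Let $y\in\Omega$ and $r=\|y-x^*\|\in(0,1/2]$. Define $i$ by $2^{-i-1}<r\le2^{-i}$, and take $y'$ from Lemma 4.3. Then $\|y'-x^*\|\le9r$, and $i\to\infty$ as $r\to0$. For small $r$, (4.1) gives
$$f(y)\ge f(x^*)-E,\qquad\text{where }E=\tau_i+|f(y')-f(y)|.$$

In case (i), both $\tau_i$ and $\eta_i$ are $o(r)$. If $f$ has Lipschitz constant $M$ near $x^*$, then $E\le\tau_i+4M\eta_i=o(r)$. If $f$ is differentiable at $x^*$, then $f(y')-f(y)=g^T(y'-y)+o(r)$, and again $E=o(r)$.

In case (ii), let $M$ and $\alpha$ be the Hölder constant and exponent. Then $E\le1/i!+M4^\alpha2^{-\alpha i^2}$. This is $o(2^{-pi})$, and hence $o(r^p)$, for every $p$.

In case (iii), $E\le\tau_i+M\omega(4\eta_i)\le\sigma(2^{-i-1})\le\sigma(r)$ once $i\ge M$. $\square$

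Section 4.2 of [19] gives examples of descent which the theory there cannot detect. Two of them, $-|x|$ and a notched cone, are Lipschitz. Another, $-x_2+5\sqrt{|x_1|}$, is only Hölder continuous. If $f$ agrees with one of these near the origin, then part (i) or part (ii), respectively, excludes the origin as a cluster point.

### 4.1. The differentiable case

Even without Assumption 2.1, step 3 improves [19, Theorem 4.3] direction by direction. Clarke's derivative is replaced by the upper Dini derivative, which never exceeds it.

**Theorem 4.5.** *Let Assumption 3.1 hold, and let $\delta_s+\epsilon_s=o(h_s)$. Let $x^*$ be a cluster point near which $f$ is Lipschitz, or at which $f$ is differentiable. Suppose that $v_s\in\mathcal V_s$ and $v_s\to v$ along an infinite set of levels, and that $x^*+tv\in\Omega$ for all small $t>0$. Then*
$$\limsup_{t\downarrow0}\frac{f(x^*+tv)-f(x^*)}{t}\ge0.$$

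*Proof.* Restrict $s$ to large levels in the given set. Take $a_s$ from Lemma 4.2, and put $y_s=\pi(a_s+h_sv_s)$. By (2.1),
$$\|y_s-(x^*+h_sv)\|\le2\delta_s+2h_s\|v_s-v\|=o(h_s).$$
Either hypothesis on $f$ now gives $f(x^*+h_sv)=f(y_s)+o(h_s)$ and $f(x^*)=f^*$. Since $f(y_s)\ge f^*-\epsilon_s$, the result follows. $\square$

**Corollary 4.6.** *Let $\Omega=\mathbb R^n$, let $\mathcal V_s=\mathcal V_+$ for all $s$, and let $\delta_s+\epsilon_s=o(h_s)$. Under Assumption 3.1 the gradient of $f$ is zero at every cluster point at which $f$ is differentiable.*

*Proof.* By Theorem 4.5 the gradient $g$ satisfies $g^Tv\ge0$ for all $v\in\mathcal V_+$. Writing $-g$ as a nonnegative combination of these vectors gives $-\|g\|^2\ge0$. $\square$

This removes the word "strictly" from [19, Corollary 4.5]. The usual rule, which doubles $h$ after a success and halves it after a failure, does not have this property. The following example, in the spirit of [2], is in one dimension, where the frame $\{x\pm h\}$ already uses every direction.

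For $j\ge2$ put $u_j=2^{-j}$ and $b_j=\sum_{l\ge j}(5l+\tfrac12)u_l$. Let $X$ consist of $(-\infty,0]$, the points $b_j$, and the points
$$b_j-(m+\tfrac12)u_j,\qquad0\le m\le5j,\quad m\equiv0,1,3\pmod5.$$
The point with $m=5j$ is $b_{j+1}$. Let $f(x)=|x+1|+20\operatorname{dist}(x,X)$, which is Lipschitz with bounded level sets. On $[b_{j+1},b_j]$ we have $\operatorname{dist}(x,X)\le u_j\le x/(2j)$. Thus $f$ is differentiable at $0$, with $f'(0)=1$.

From a positive point of $X$, a step to the right always fails. A step of length $h$ to a positive point on the left succeeds if it lands in $X$, and fails if it lands at least $h/16$ from $X$. Suppose the iterate is $b_j$ and $h=8u_j$. In units of $u_j$, the search proceeds as follows.

- Steps $8,4,2,1$ fail. Step $\frac12$ reaches $m=0$, and then step $1$ reaches $m=1$.
- From $m\equiv1$, step $2$ succeeds.
- From $m\equiv3$, step $4$ lands at least $\frac14$ from $X$ and fails, and step $2$ succeeds.
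- From $m\equiv0$ with $0<m<5j$, steps $4$ and $2$ fail, and step $1$ succeeds.

The search therefore reaches $b_{j+1}$ with $h=4u_j=8u_{j+1}$. Started at $b_2$ with $h=2$, it converges to the nonstationary point $0$.

### 4.2. The subanalytic case

For a large class of functions, the absence of descent of every finite order implies local minimality. Suppose that $f$ is real valued and continuous on $\Omega$, and that its graph is a subanalytic subset of $\mathbb R^{n+1}$. This covers continuous semialgebraic functions, and real analytic functions on polyhedra. Two standard facts are used.

**S1** (see [10]). Bounded subanalytic sets belong to a polynomially bounded o-minimal structure. In particular, a function $G:(0,r_0)\to[0,\infty)$ defined from such sets by a first order formula either vanishes for all small $r$, or satisfies $G(r)\ge r^N$ for some $N$ and all small $r$.

**S2** (Łojasiewicz's inequality [8, Theorem 6.4]). Let $\varphi$ and $\psi$ be continuous subanalytic functions on a compact subanalytic set, with $\varphi^{-1}(0)\subseteq\psi^{-1}(0)$. Then $|\varphi|\ge c|\psi|^q$ for some $c,q>0$.

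**Theorem 4.7.** *Let Assumptions 2.1 and 3.1 hold with the parameters (2.3), and let $f$ be real valued and continuous with a subanalytic graph. Then every cluster point is a local minimizer of (1.1). If also step 2 is idle, then $\sum_k\|x^{(k)}-x^{(k-1)}\|<\infty$, so the whole sequence converges to a local minimizer.*

*Proof.* Let $K$ be the intersection of $\Omega$ with a closed ball which contains every point within distance $3$ of any $z^{(k)}$. Apply S2 on $K\times K$ to $\|y-y'\|$ and $f(y)-f(y')$. This shows that $f$ is Hölder continuous on $K$, say with constant $M$ and exponent $\alpha$. For a cluster point $x^*$ and $0<r<1$ put
$$G(r)=f(x^*)-\min\{f(y):y\in K,\ \|y-x^*\|\le r\}.$$
By Theorem 4.4(ii), $G(r)=o(r^p)$ for every $p$. By S1, $G$ vanishes for small $r$. Hence $x^*$ is a local minimizer.

Now let step 2 be idle. The set $Z=\{y\in K:f(y)\le f^*\}$ is compact, subanalytic, and nonempty. Put $t_k=f(z^{(k)})-f^*$ and $d_k=\operatorname{dist}(z^{(k)},Z)$. Applying S2 to $\max\{f-f^*,0\}$ and $\operatorname{dist}(\cdot,Z)$ gives
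$$t_k\ge c\,d_k^{\,q},\tag{4.2}$$
and so $d_k\to0$.

Let $i(k)$ be the stage containing $s(k)$, and choose $l_0$ so that $M(4\eta_l)^\alpha\le1/l!$ for $l\ge l_0$. Lemma 4.3, with $y$ a point of $Z$ nearest to $z^{(k)}$, shows that
$$l_0\le l<i(k)\ \text{ and }\ d_k\le2^{-l}\quad\Longrightarrow\quad t_k\le2/l!.\tag{4.3}$$

Suppose that $d_k>2^{-(i(k)-1)}$ for infinitely many $k$. For these $k$ define $l$ by $2^{-l-1}<d_k\le2^{-l}$. Then $l<i(k)$ and $l\to\infty$. By (4.2) and (4.3), $c\,2^{-q(l+1)}\le2/l!$ for arbitrarily large $l$, which is false. So (4.3) applies with $l=i(k)-1$ for all large $k$, and gives $t_k\le2/(i(k)-1)!$.

Each move made in stage $i$ reduces the nonnegative, nonincreasing quantity $t_k$ by more than $1/i!$. For large $i$ there are therefore at most $2i$ such moves in the entire run, each of length at most $2^{1-i}$. The remaining stages account for finitely many iterations by Theorem 4.1. Since $\sum_i4i\,2^{-i}$ is finite, so is the total length. $\square$

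## 5. The linearly constrained case

Let $\Omega$ be defined by finitely many linear equations and inequalities. In [19] a point is regarded as a solution if no feasible direction there has a negative directional derivative. That conclusion is reached for strictly differentiable $f$, with frames containing generators of every nearby cone of feasible directions. In Template F each frame point is found by solving a convex quadratic program. No generators are needed, and degeneracy plays no part.

**Corollary 5.1.** *Let $\Omega$ be a polyhedron, and let Assumptions 2.1 and 3.1 and condition (2.2) hold. Let $x^*$ be a cluster point near which $f$ is Lipschitz, or at which $f$ is differentiable. Then*
$$\liminf_{t\downarrow0}\frac{f(x^*+tv)-f(x^*)}{t}\ge0$$
*for every feasible direction $v$ at $x^*$.*

*Proof.* By Theorem 4.4(i), (1.2) holds at $x^*$. Put $y=x^*+tv$ in it. $\square$

When $\Omega$ has an interior point, projections can be avoided as well. Let $f_c$ equal $f$ on $\Omega$ and $+\infty$ elsewhere. The *barrier form* of Template F is the template applied to $f_c$ on $\mathbb R^n$, with $\pi$ the identity. It needs only a test of feasibility, so the constraints themselves may be unknown.

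**Theorem 5.2.** *Let $\Omega$ be closed and convex with nonempty interior. Then parts (i) and (ii) of Theorem 4.4, for problem (1.1), also hold for the barrier form of Template F.*

*Proof.* The iterates have finite values, so they and $x^*$ lie in $\Omega$, and $f(x^*)=f^*$. Let $\Omega$ contain the closed ball with center $c$ and radius $\kappa>0$. For $y\in\Omega$ with $r=\|y-x^*\|$ small and positive, define $i$ by $2^{-i-2}<r\le2^{-i-1}$. Put
$$w=(1-\lambda)y+\lambda c,\qquad\lambda=4\eta_i/\kappa\le1.$$
By convexity, $\Omega$ contains the closed ball of radius $4\eta_i$ about $w$. Also $\|w-y\|=O(\eta_i)=o(2^{-i})$, so $\|w-x^*\|\le2^{-i}$ when $r$ is small.

Lemma 4.3, applied to $f_c$ and the point $w$, gives $y'$ with $\|y'-w\|\le4\eta_i$ and $f_c(y')\ge f^*-\tau_i$. Hence $y'\in\Omega$ and $\|y'-y\|=O(\eta_i)$. This is (4.1) with a different constant, and the estimates in the proof of Theorem 4.4(i) and (ii) apply as before. $\square$

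Known equality constraints can be accommodated by working in the affine hull of $\Omega$.

## 6. Selecting the frame size

Step 3 may return to a coarse level after many iterations at fine ones. We first show that this need not be expensive, and then that some such return is unavoidable.

### 6.1. The cost of the rule

Covering a ball of fixed radius to accuracy $2^{-I}$ takes of order $2^{nI}$ points. For sharp convex problems in a fixed dimension, Template F reaches this accuracy in a number of iterations which is almost linear in $I$.

**Theorem 6.1.** *Let $\Omega$ be convex, and let $f$ be convex on $\Omega$ with Lipschitz constant $M$. Suppose that $f(y)\ge f(x^*)+\mu\|y-x^*\|$ on $\Omega$, for some $x^*\in\Omega$ and $\mu>0$. Use standard levels with $\tau_i=0$ and with $\theta_i=2^i\eta_i$ decreasing to zero. Then for each run there is a constant $C$ such that, for all large $I$,*
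$$k>C+I\,(15/\theta_I^2)^n\quad\Longrightarrow\quad\|z^{(k)}-x^*\|\le(M/\mu)2^{-I}.$$

*Proof.* The growth condition implies Assumption 3.1. Choose $i_0$ with $4M\theta_{i_0}<\mu$. We claim that
$$\|z^{(k)}-x^*\|<2^{-i}\quad\text{whenever }i\ge i_0\text{ and stage }i\text{ precedes the stage of }s(k).\tag{6.1}$$
Otherwise let $y$ be the point at distance $2^{-i}$ from $z^{(k)}$ on the segment to $x^*$. Convexity gives $f(y)\le f(z^{(k)})-\mu2^{-i}$. Lemma 4.3 gives $f(y)\ge f(z^{(k)})-4M\theta_i2^{-i}$, a contradiction.

Let $i>i_0$. By (6.1), the centers recorded at any one level of stage $i$ lie in a ball of radius $2^{1-i}$. They are more than $\theta_i2^{-i}$ apart, so there are at most $(1+4/\theta_i)^n\le(5/\theta_i)^n$ of them. Every iteration records a center, and stage $i$ has at most $(3/\theta_i)^n$ levels. Thus stage $i$ accounts for at most $(15/\theta_i^2)^n$ iterations.

Let $C$ be the number of iterations in stages $1,\dots,i_0$, which is finite by Theorem 4.1. If $I\ge i_0$ and $k>C+I(15/\theta_I^2)^n$, then one of the first $k$ iterations belongs to a stage beyond $I$. By (6.1) and the monotonicity of the function values, $f(z^{(k)})\le f(x^*)+M2^{-I}$. The growth condition completes the proof. $\square$

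For example, $\theta_i=(1+\log i)^{-1/(2n)}$ satisfies (2.2) and gives an error of order $\exp(-ck/\log k)$, where $c>0$ depends on $n$.

### 6.2. The frame size must be allowed to grow

In the rest of this section $\Omega=\mathbb R^n$. A *descent method* is one which sees $f$ only through its values, and evaluates it at the starting point and at finitely many trial points in each iteration. It then either keeps its iterate or moves to a strictly lower trial point. The *reach* of an iteration is the greatest distance from the current iterate to a trial point.

Let $\mathcal L$ be the class of Lipschitz functions on $\mathbb R^n$ with bounded level sets. Template F, with step 2 idle and standard levels satisfying (2.2), is a descent method. For every $f\in\mathcal L$ its reach tends to zero and all its cluster points are Fréchet stationary. The next theorem shows that a deterministic method cannot achieve this with a preassigned vanishing bound on the reach, or with a frame size which is only ever reduced.

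**Theorem 6.2.** *Let $n\ge2$. Suppose that before each iteration $k$ a deterministic descent method fixes, from the values seen so far, a bound $H^{(k)}$ on its reach. Suppose that $H^{(k)}$ is nonincreasing and tends to zero for every $f\in\mathcal L$. Then for some $f\in\mathcal L$ the iterates have a cluster point which is not Fréchet stationary.*

*Proof.* Assume that all cluster points are Fréchet stationary for every $f\in\mathcal L$. We lead the method across a sequence of ever smaller flat regions.

All functions below vanish at $x^{(0)}$, which determines $H^{(1)}$. Choose $D>4H^{(1)}$ and put $a_j=1+2^{-j}D$ for $j\ge0$. Place the origin so that $\|x^{(0)}\|>a_0$, and let $B_j=\{x:\|x\|\le a_j\}$. We construct functions $f_j\in\mathcal L$ and integers $0=k_0<k_1<\cdots$ with two properties.

P1: $f_j$ has Lipschitz constant $1$, equals a constant $c_j$ on $B_j$, and exceeds $c_j$ elsewhere. It has no Fréchet stationary point outside $B_j$.

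P2: In the run on $f_j$, all points evaluated up to the end of iteration $k_j$ lie outside $B_j$, and $2H^{(k_j+1)}<a_j-a_{j+1}$.

The function $f_0(x)=\max\{\|x\|,a_0\}-\|x^{(0)}\|$ has both.

Given $f_j$ and $k_j$, consider the run on $f_j$, and write $H=H^{(k_j+1)}$. An iterate can enter $B_j$ only by a step of length at most $H$, and it then never moves again. So every evaluated point has norm greater than $a_j-2H>a_{j+1}$. The iterates are bounded, and their cluster points lie in $B_j$ by P1 and our assumption. We can therefore choose $k_{j+1}>k_j$ with
$$1<\|x^{(k_{j+1})}\|<a_j+2^{-j}\qquad\text{and}\qquad2H^{(k_{j+1}+1)}<a_{j+1}-a_{j+2}.\tag{6.2}$$

Let $S$ be the finite set of points evaluated up to the end of iteration $k_{j+1}$. It does not meet $B_{j+1}$. Since $n\ge2$, there is an orthonormal basis $q_1,\dots,q_n$ such that no point of $S$ is a multiple of any $q_l$. Define
$$N(w)=\max_l|q_l^Tw|,\qquad d(x)=\min_{p\in S}N(x-p),\qquad\lambda(x)=\max\bigl\{0,\ a_j-\max\{\|x\|,a_{j+1}\}\bigr\}.$$
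Choose $t\in(0,1]$ so small that the cubes $\{x:N(x-p)\le t(a_j-a_{j+1})\}$, $p\in S$, are disjoint from one another, from $B_{j+1}$, and from the lines spanned by the $q_l$. Put
$$f_{j+1}=f_j-\min\{t\lambda,\,d\}.$$
This agrees with $f_j$ on $S$. The runs on $f_j$ and $f_{j+1}$ therefore agree up to the end of iteration $k_{j+1}$ and select the same next bound. Thus P2 holds for $j+1$.

We now verify P1. Off the interior of $B_j$ we have $f_{j+1}=f_j$, and on $B_j$ we have $f_{j+1}=c_j-\min\{t\lambda,d\}$. Both expressions have Lipschitz constant $1$, and hence so does $f_{j+1}$. It equals $c_{j+1}=c_j-t(a_j-a_{j+1})$ on $B_{j+1}$ and is larger elsewhere. Points outside $B_j$ remain nonstationary.

Let $a_{j+1}<\|x\|\le a_j$. Along any direction $u$ with $x^Tu<0$, short steps from $x$ stay in $B_j$, and $\lambda$ increases at a positive rate. If $d(x)>t\lambda(x)$, it follows that $f_{j+1}$ decreases at a positive rate along $u$. Otherwise $x$ lies in exactly one cube, with center $p$ say, and $d=N(\cdot-p)$ near $x$. Choose $q\in\{\pm q_1,\dots,\pm q_n\}$ with $d(x)=q^T(x-p)$. The vectors $x$ and $q$ are linearly independent, so some $u$ has $x^Tu<0$ and $q^Tu>0$. Along this $u$ both $t\lambda$ and $d$ increase at a positive rate. In either case $x$ is not Fréchet stationary, which proves P1 for $j+1$.

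Since $0\le f_j-f_{j+1}\le a_j-a_{j+1}$, the functions $f_j$ converge uniformly to some $f_\infty\in\mathcal L$. This limit is constant on the closed unit ball and agrees with $f_j$ outside $B_j$. Let
$$f(x)=f_\infty(x)-\max\{0,1-\|x\|\}.$$
Then $f\in\mathcal L$, and $f=f_{j+1}$ outside $B_{j+1}$. By P2, the run on $f$ agrees with the run on $f_{j+1}$ up to the end of iteration $k_{j+1}$, for every $j$. By (6.2) it has a cluster point on the unit sphere. From that point $f$ decreases at unit rate towards the origin, contrary to our assumption. $\square$

### 6.3. The limits of vanishing steps

In Theorem 4.4(iii) the functions $\omega$ and $\sigma$ are arbitrary, but must be chosen in advance. Neither can be dispensed with, even by a randomized method.

**Theorem 6.3.** *Let $f_0\ge0$ be a $C^\infty$ function with bounded level sets which vanishes on the closed unit ball. Consider a descent method, possibly randomized, which starts at the origin and whose reach tends to zero almost surely on $f_0$. Let $\beta>0$. Then there are*

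(i) *a $C^\infty$ function for which the origin is not a local minimizer, and*

(ii) *a continuous function for which the origin is not Fréchet stationary,*

*both with bounded level sets, on each of which the method remains at the origin for ever with probability at least $1-\beta$.*

*Proof.* On $f_0$ the method never moves. So for each $j\ge1$ the number $N_j$ of trial points in the shell $2^{-j}<\|x\|<2^{1-j}$ is almost surely finite. Among $m$ disjoint closed balls in this shell, one contains a trial point with probability at most $\mathbb E[\min\{N_j,m\}]/m$. This tends to zero as $m\to\infty$, by dominated convergence. Hence the shell contains a ball $D_j$ which is sampled with probability at most $\beta2^{-j}$.

Let $\varphi_j$ be a $C^\infty$ function with values in $[0,1]$, supported in $D_j$ and equal to $1$ at its center. Put $f=f_0-\sum_j\gamma_j\varphi_j$, where $\gamma_j>0$. With probability at least $1-\beta$ the run on $f_0$ samples no $D_j$. The run on $f$ with the same random choices is then identical to it. If $\gamma_j$ decreases fast enough for the series and all its differentiated series to converge uniformly, we obtain (i). The choice $\gamma_j=2^{-j/2}$ gives (ii). $\square$

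## 7. Concluding remarks

The appearance of Clarke's derivative in the theory of frame-based methods is not forced by the shrinking of the frames. When the frame is selected from a record of earlier centers, frames of at most $n+2$ points suffice for Fréchet stationarity at every cluster point, for locally Lipschitz functions and bounded iterates. This holds with sufficient descent, and with simple descent in the absence of a grid. Any other descent algorithm can be given this guarantee by running it in step 2.

For an arbitrary continuous function, dense sampling of a fixed neighborhood [4, 19] gives a stronger conclusion than ours, namely local minimality. Theorem 6.3 shows that this gap cannot be closed by a descent method whose steps vanish. Theorem 4.4(iii) makes it as small as desired for any given modulus of continuity, and Theorem 4.7 closes it for continuous subanalytic problems.

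The parameters (2.3) are mainly of theoretical interest, and no numerical performance is claimed here. We do not know whether Theorem 6.2 extends to randomized methods, or whether the guarantee of Theorem 4.4(i) can be obtained with vanishing steps while storing only a bounded number of points.
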